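# Measuring the Strength of Weak Factors without Assuming Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A factor may be weak because it moves few series or because it moves many series slightly. Existing estimators of the number of series moved assume the first explanation. We determine what can be learned without this assumption in the approximate factor model of Chamberlain and Rothschild (1983), with latent factors, $N$ series and $T=N^\tau$ periods. We define rotation-invariant strength exponents $\alpha_k(q)$, which run from the size of the support ($q=0$) to the eigenvalue ($q=2$). Our confidence intervals for them are valid for arbitrary bounded loadings, provided the smallest factor eigenvalue exceeds $1+(N/T)^{1/2}$ by a power of $N$. For one factor whose loadings take finitely many orders of magnitude, we characterize exactly which configurations can be told apart and show that the intervals cannot be shortened. For any fixed number of factors we obtain two sharp thresholds. First, the support exponent of a factor with $N_k$ loadings of comparable size is estimable down to size $T^{-1/2}(N^{1/2}/N_k)^{1/4}$, which allows every individual loading to be undetectable. Second, in the sparse model of Uematsu and Yamagata (2019), the data can confirm all the $\ell_1$ strengths if and only if the weakest exponent is at least $\max\{1/3,\,3/4-\tau/2\}$.

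**Keywords.** Approximate factor models, Factor strength, Weakly sparse loadings, Beta-min condition, Partial identification, Moment matching.

## 1 Introduction

Large panels in finance and macroeconomics are commonly described by the approximate factor model of Chamberlain and Rothschild (1983). A stationary series $x_t\in\mathbb R^N$, observed for $t=1,\dots,T$, is written as

$$x_t=Bf_t+e_t, \tag{1}$$

where $B=(b_1,\dots,b_r)$ is an $N\times r$ matrix of loadings, $f_t$ is a vector of latent factors with identity covariance, and $e_t$ is an idiosyncratic error with covariance $\Sigma_e$. The covariance of $x_t$ is $\Sigma=BB'+\Sigma_e$. The model requires only that $\|\Sigma_e\|$ stay bounded while the eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $B'B$ diverge. The $k$th factor is weak if $\lambda_k$ grows like $N^{\alpha_k}$ with $\alpha_k<1$.

An eigenvalue does not say why a factor is weak. The value $N^{0.6}$ arises from an industry shock with unit loadings on $N^{0.6}$ series. It arises equally from an economy-wide shock with all loadings equal to $N^{-0.2}$.

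Uematsu and Yamagata (2019), henceforth UY, adopt the first reading and estimate $\alpha_k$ by counting the nonzero entries of a penalized estimate of $b_k$. Bailey et al. (2021) count significant loadings, and Wei and Zhang (2024) count thresholded principal component (PC) loadings. These methods need exact zeros and a lower bound on the nonzero loadings, called a beta-min condition. UY leave open the case of loadings that are sparse only in the $\ell_1$ sense, and they note that sparsity depends on the rotation. It is thus unclear how much of a reported count comes from the data and how much from the assumptions.

We answer this question with four results. Throughout, $T=N^\tau$.

1. We define strengths $\alpha_k(q)$, $0\le q\le2$, that do not depend on the rotation, and we construct confidence intervals for all of them (Theorem 2). No sparsity, beta-min condition or eigenvalue gap is needed. The condition $\alpha_r+\tau>1$ of UY is relaxed to $2\alpha_r+\tau>1$.
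2. For one factor we find everything that can be learned about the orders of magnitude of its loadings (Theorem 3). The data reveal the loadings above the sampling error and the even power sums of the others, each down to an explicit floor, and nothing else. Our intervals attain the resulting bounds (Corollary 1).
3. For any fixed $r$ we find how small the loadings may be if their number is to be estimated (Theorem 4). The threshold can lie polynomially below $T^{-1/2}$, so the affected series can be counted when none of them can be identified.
4. In the sparse model of UY we find the exact interval to which the data confine each $\alpha_k(q)$ (Theorem 5). For $q=1$, all these intervals are points if and only if $\alpha_r\ge\max\{1/3,\,3/4-\tau/2\}$. The barrier at $1/3$ remains however large $\tau$ is.

Several lines of work are related. Bai and Ng (2023), Jiang et al. (2023) and Fan et al. (2024) analyze the PC estimator when $\lambda_r$ dominates $N/T$. Chen and Lam (2024) and Bykhovskaya et al. (2025) measure strength without sparsity, but their target is the eigenvalue. Wei and Zhang (2024) allow an unknown rotation, assuming nonzero loadings bounded away from zero, $\alpha_r>1/2$ and $N^{1-\alpha_r}=o(T^{1/2})$. With an observed factor and white Gaussian errors, our problem becomes a Gaussian sequence problem. There, minimax rates for norms and sparsity are given by Cai and Low (2011), Carpentier and Verzelen (2019) and Collier et al. (2020).

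We also borrow several tools. Lower bounds by moment matching go back to Lepski et al. (1999). The $N^{1/2}$ detection threshold for sums of squares is classical (Ingster and Suslina, 2003), as is one-sided inference on counting functionals (Donoho, 1988). Our estimator starts from the cross-data matrix of Yata and Aoshima (2010) and applies the power method with fresh samples (Mitliagkas et al., 2013; Hardt and Price, 2014).

Section 2 defines the strengths, Section 3 the estimators, and Section 4 states the results. Section 5 gives examples and Section 6 concludes. The main proofs are in Appendix A and the supporting lemmas in Appendix B.

### 1.1 Notational remarks

The numbers $r$ and $\tau>0$ are fixed, $N\to\infty$, and $\ell=\log N$. We write $\|\cdot\|$ for the Euclidean or spectral norm. We set $\|b\|_q^q=\sum_i|b_i|^q$ with $0^0=0$, so that $q=0$ gives the number $\|b\|_0$ of nonzero entries. The symbol $\lesssim$ hides a constant, and $\preceq$ hides a power of $\ell$. A statement holds *with high probability* if, for each fixed $\nu$, it holds with probability $1-O(N^{-\nu})$, with constants that may depend on $\nu$.

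## 2 Weak Factor Models

For $0\le q\le2$, define the $k$th *strength of order $q$* by

$$M_k(q)=\min_{\dim V=r-k+1}\ \max_{v\in V,\ \|v\|=1}\|Bv\|_q^q,\qquad \alpha_k(q)=\log_N M_k(q). \tag{2}$$

Replacing $B$ by $BH$, with $H$ and $H^{-1}$ bounded, changes $M_k(q)$ only by a bounded factor. By the Courant–Fischer formula, $M_k(2)=\lambda_k$. The case $q=0$ corresponds to the sparsest representation of Wei and Zhang (2024). The case $q=1$ is a rotation-free form of the absolute sum of loadings used by Chudik et al. (2011), which UY propose as their measure of weak sparsity.

Our intervals need no structure on $B$. To state their limits explicitly we use the following designs.

**Definition 1.** A *profile* is a finite set $\mathcal P=\{(a_m,\gamma_m)\}$ with $0<a_m\le1$ and distinct $\gamma_m\ge0$, none equal to $\tau/2$. A single factor has profile $\mathcal P$ if its nonzero loadings split into *layers*, the $m$th consisting of $N^{a_m+o(1)}$ loadings of absolute value $N^{-\gam_m+o(1)}$. Its eigenvalue exponent is $\alpha=\max_m(a_m-2\gamma_m)$. A layer is *visible* if $\gamma_m<\tau/2$ and *hidden* otherwise. It is *negligible* if $a_m-2\gamma_m\le-\alpha$.

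A loading in a hidden layer cannot be told from zero even if the factor is observed.

**Definition 2.** The matrix $B$ is *flat* if its columns are orthogonal and, for $l=1,\dots,r$,

$$\|b_l\|^2=N^{\alpha_l+o(1)},\qquad \|b_l\|_0=N^{a_l+o(1)},\qquad \|b_l\|_\infty^2\le N^{\alpha_l-a_l+o(1)},$$

where $\alpha_1\ge\dots\ge\alpha_r$. It is *sparse* if, in addition, $a_l=\alpha_l$ for all $l$ and the nonzero loadings exceed $N^cT^{-1/2}$ in absolute value for some $c>0$.

The sparse design is essentially that of UY, without their eigenvalue gap.

## 3 Estimation

We first construct several estimates of the loadings from separate periods. Multiplying them then removes the bias that the unknown $\Sigma_e$ would cause in a power sum.

### 3.1 Replicated estimation of the loadings

Fix an integer $J\ge5$. Keep every $\lceil\ell^2\rceil$th observation. Divide the retained observations into $(J+1)(\lceil\ell\rceil+2)$ consecutive blocks, each an $n\times N$ matrix with $n\asymp T/\ell^3$. Put

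$$\varepsilon=(\ell/n)^{1/2},\qquad t_0=\ell\varepsilon,\qquad \kappa=1+(N/n)^{1/2}.$$

A *run* uses $\lceil\ell\rceil+2$ consecutive blocks. From the first two, form $G=Y_1Y_2'/n$. Let $\hat r$ be the number of singular values of $G$ above $\ell\kappa$, and let $Q$ contain the corresponding left singular vectors. Start from $W=Y_1'Q/\sqrt n$. For each remaining block $Y$ in turn, with $\hat\Sigma=Y'Y/n$, update

$$W\leftarrow\hat\Sigma W(W'\hat\Sigma W)^{-1/2}. \tag{3}$$

Let $W_0,\dots,W_J$ be the outputs of the runs in time order. We align them by using $W_0$ as an instrument:

$$\hat B_j=W_j(W_0'W_j)^{-1}W_0'W_1\quad(1\le j\le J),\qquad \hat\Lambda=\tfrac12(\hat B_1'\hat B_2+\hat B_2'\hat B_1).$$

### 3.2 Bounds on the strengths

For a unit vector $v$, let $\hat\beta=\hat B_1v$, $\mathcal I=\{i:|\hat\beta_i|\le t_0\}$ and $\hat n(t)=\#\{i:|\hat\beta_i|\ge t\}$. Define two tolerances,

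$$\hat\omega=\ell\,v'\hat\Lambda^{-1}v+t_0^2,\qquad \hat\varphi=\hat\omega+N^{1/2}t_0^2.$$

The first allows for idiosyncratic correlation, and the second adds sampling error. For even $p<J$, put

$$\hat S_p=\sum_{i\in\mathcal I}\prod_{j=2}^{p+1}(\hat B_jv)_i,\qquad \hat R_p=|\hat S_p|+t_0^{p-2}\hat\varphi .$$

The bounds for direction $v$ are

$$\overline M_q(v)=\sum_{i\notin\mathcal I}|\hat\beta_i|^q+N^{1-q/2}\hat R_2^{q/2},$$

$$\underline M_q(v)=\max\Big\{\sup_{t>t_0:\ t^2\hat n(t)\ge\hat\omega}t^q\hat n(t),\ \ 1\{\hat S_2\ge\hat\varphi\}\,\hat R_2^{q/2}\big(\hat R_2^2/\hat R_4\big)^{1-q/2}\Big\}, \tag{4}$$

where an empty supremum is zero. The interval for $\alpha_k(q)$ has endpoints

$$\hat\alpha_k^-(q)=\log_N\Big(\ell^{-1}\inf_{\dim V=\hat r-k+1}\ \sup_{v\in V,\|v\|=1}\underline M_q(v)\Big),\qquad \hat\alpha_k^+(q)=\log_N\Big(\ell\,\inf\max_l\overline M_q(v_l)\Big). \tag{5}$$

The last infimum is over matrices $(v_k,\dots,v_{\hat r})$ with unit columns and smallest singular value at least $1/2$. The choice $J=5$ suffices for (5).

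## 4 Theory

In the assumptions below, $C,c>0$ and $\rho\in(0,1)$ are constants that need not be known.

**Assumption 1** (Latent factors). $f_t=\sum_{h\ge0}\Psi_h\zeta_{t-h}$, with $\mathbb E f_tf_t'=I_r$ and $\|\Psi_h\|\le C\rho^h$.

**Assumption 2** (Factor loadings). The entries of $B$ are bounded by $C$, and $\lambda_r\ge N^c\{1+(N/T)^{1/2}\}$.

**Assumption 3** (Idiosyncratic errors). $e_t=\sum_{h\ge0}\Phi_h\xi_{t-h}$, with $\|\Phi_h\|\le C\rho^h$. The entries of all the $\zeta_t$ and $\xi_t$ are independent, with mean zero and unit variance, and are sub-Gaussian with variance proxy $C$.

The cross-sectional dependence is as general as in UY, but we require geometric decay over lags. In terms of exponents, Assumption 2 says that $\alpha_r>0$ and $2\alpha_r+\tau>1$.

Let $\Lambda$ be the diagonal matrix of the $r$ leading eigenvalues of $\Sigma$, and let $U$ contain the eigenvectors. Put $B^*=U\Lambda^{1/2}$ and $\Pi=I-UU'$. By Weyl's inequalities, $\|\Lambda^{-1}\|\le1/\lambda_r$ and $\|\Pi\Sigma\|\le\|\Sigma_e\|\lesssim1$. Assumptions 1–3 are in force from now on.

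**Lemma 1.** *Let $Y$ be a block. Let the vectors $g,\tilde g$ and the $N\times p$ matrix $M$ be determined by earlier blocks, and write $\|g\|_\Sigma^2=g'(\Sigma+I)g$. With high probability,*

*(a) $|g'(\hat\Sigma-\Sigma)\tilde g|\lesssim\varepsilon\|g\|_\Sigma\|\tilde g\|_\Sigma$;*

*(b) $\|Y\Pi M\|\lesssim(\sqrt n+\sqrt p)\|M\|$.*

### 4.1 Error bound for the loadings

**Theorem 1.** *With high probability, each run gives $\hat r=r$ and $W_j=(B^*+Z_j)H_j$, where $U'Z_j=0$, $\|Z_j\|\lesssim\kappa$ and $H_j'H_j=I+o(1)$. For any $g\in\mathbb R^N$ that is fixed or determined by earlier runs, with high probability*

$$\|g'Z_j\|\lesssim\varepsilon\|g\|. \tag{6}$$

In particular, every row of $B^*$ is estimated at rate $T^{-1/2}$, up to logarithms and rotation. This holds even when $\alpha_r+\tau<1$, where the total estimation error can exceed the signal.

### 4.2 Confidence intervals for the strengths

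**Theorem 2.** *With high probability, $\hat\alpha_k^-(q)\le\alpha_k(q)\le\hat\alpha_k^+(q)$ simultaneously for all $k\le r$ and $q\in[0,2]$.*

Call a random interval for $\alpha_k(q)$ *honest* if its coverage tends to one along every sequence of models satisfying Assumptions 1–3. Call $[A^-,A^+]$ the *sharp interval* on a class of sequences if the following hold for every $\eta>0$.

(i) Along each sequence in the class, the interval (5) lies in $[A^--\eta,A^++\eta]$ with probability tending to one.

(ii) For each honest interval there is a sequence in the class along which, with probability tending to one, its lower endpoint is at most $A^-+\eta$ and its upper endpoint is at least $A^+-\eta$.

### 4.3 What can be learned about one factor

Let $r=1$, and consider profiles with $\alpha>\max\{0,(1-\tau)/2\}$. Define

$$\varphi=\max\{\tfrac12-\tau,\,-\alpha\},\qquad s_p=\max\Big\{\varphi-\tfrac{(p-2)\tau}{2},\ \max_{m\text{ hidden}}(a_m-p\gamma_m)\Big\}.$$

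The *signature* of a profile consists of $\alpha$, the visible layers that are not negligible, and the sequence $s_2,s_4,s_6,\dots$.

**Theorem 3.** *(a) If two profiles have different signatures, there is a test between them whose error probabilities vanish along all sequences of models with these profiles.*

*(b) Suppose finitely many profiles have the same signature. Then each has a prior, supported on models with that profile, such that the total variation distances between the resulting laws of the data tend to zero. These models are Gaussian and serially independent, and they satisfy $\|\Sigma_e-I\|\to0$.*

Hence a feature of the profile can be estimated consistently only if it is a function of the signature.

**Corollary 1.** *On the models with profile $\mathcal P$, the sharp interval for $\alpha_1(q)$ has upper endpoint*

$$A^+=\max\Big\{\max_m(a_m-q\gamma_m),\ 1-\tfrac q2+\tfrac q2s_2\Big\}.$$

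*Its lower endpoint $A^-$ is the largest of the following numbers: $a_m-q\gamma_m$ for each visible, non-negligible layer, and, if $s_2>\varphi$, also $s_2+(1-\frac q2)(s_2-s_4)$.*

**Remark 1.** The two terms in $\varphi$ have different origins. The first is the sampling error $N^{1/2}/T$ of a sum of squared loadings. The second is a failure of identification, since a change in the loadings of squared norm $o(1/\lambda_1)$ can be absorbed into $\Sigma_e$. It arises because the model bounds only the spectral norm of $\Sigma_e$, and it need not survive stronger restrictions on the errors.

### 4.4 Several factors

**Theorem 4.** *Let $B$ be flat, and suppose that*

$$a_l\le2\alpha_l+2\tau-\tfrac12\qquad\text{for all }l. \tag{7}$$

*Then $\alpha_k(0)$ converges to the $k$th largest of $a_1,\dots,a_r$, and $\hat\alpha_k^-(0)$ converges in probability to the same limit, for every $k$.*

*Conversely, for a single flat factor with eigenvalue exponent $\alpha$, no consistent test separates two support exponents in $[2\alpha+2\tau-\frac12,\,1]$. This remains true if the factor is observed.*

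**Remark 2.** If $N_l$ loadings have a common size $\mu$, then (7) reads $\mu\ge T^{-1/2}(N^{1/2}/N_l)^{1/4}$, up to a factor $N^{o(1)}$. Recovering the support requires $\mu\gg T^{-1/2}$. When $T\ge N^{1/2}$, condition (7) follows from Assumption 2.

**Theorem 5.** *Let $B$ be sparse, so that $\alpha_k(q)\to\alpha_k$ for all $q$. Put*

$$\bar\alpha_l=\max\Big\{\alpha_l,\ 1-\frac q4-\frac{q\tau}2,\ 1-\frac q2-\frac{q\alpha_l}2\Big\},$$

*and let $\bar\alpha_{(k)}$ be the $k$th largest of these numbers. On the models with loadings $B$, the sharp interval for $\alpha_k(q)$ is $[\alpha_k,\bar\alpha_{(k)}]$. All $r$ intervals are points if and only if*

$$\alpha_r\ge\max\Big\{1-\frac q4-\frac{q\tau}2,\ \frac{2-q}{2+q}\Big\}. \tag{8}$$

**Remark 3.** At $q=0$ the upper endpoint is always one. Without further assumptions, a count of loadings is therefore only a lower bound. For $0<q<2$, the equality $\alpha_k(q)=\alpha_k(2)$ expresses that weakness is caused by sparsity, and (8) says when the data can confirm it for all factors.

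## 5 Examples

**Counting undetectable loadings.** Let $\tau=0.4$, and let $N^{0.9}$ series have loadings of size $N^{-0.25}$. Then $\alpha+\tau=0.8$, so the usual condition for the PC estimator fails. Even with the factor observed, the noncentrality of each $t$-statistic tends to zero. Nevertheless Assumption 2 and (7) hold, and $\hat\alpha_1^-(0)\to0.9$.

**A detectable factor of unknown reach.** Let $\tau=0.2$ and $\alpha=0.45$. The factor is detected and its eigenvalue exponent is estimated consistently. Yet no consistent test decides whether it loads on $N^{0.8}$ series or on $N^{1-o(1)}$.

**Security returns.** UY use about 443 securities and 120 months, which gives $\tau\approx0.79$. The threshold (8) is then about $0.36$ for $q=1$, $0.68$ for $q=1/2$ and $0.84$ for $q=1/4$. Their weak-factor exponents range from $0.65$ to $0.90$. Values in this range can be confirmed asymptotically as $\ell_1$ strengths, though not as counts.

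## 6 Conclusion

We have described what a panel reveals about the reach of its weak factors when sparsity is not assumed. Supports can be measured well below the beta-min level. Sparsity itself can be confirmed only above an explicit strength threshold.

The complete classification concerns one factor. With several factors the intervals are always valid, but we have proved the sharp thresholds only for the designs of Definition 2. We do not treat factors that violate Assumption 2 but are detectable through their sparsity. The thinning and sample splitting were chosen to simplify the proofs, and we have not studied finite-sample performance.

# Appendix

## A Proofs of the Main Results

**Proof of Lemma 1.** For each retained $x_t$, form $x_t^\circ$ by replacing the innovations at lags $\lceil\ell^2\rceil$ and beyond with fresh independent copies. The $x_t^\circ$ are independent with covariance $\Sigma$, and those in a block are independent of earlier blocks. Since $\mathbb E\|x_t-x_t^\circ\|^2\lesssim N\rho^{2\ell^2}$, Markov's inequality makes $\|Y-Y^\circ\|$ smaller than any fixed negative power of $N$ with high probability. Also $\|Y^\circ\|$ is polynomially bounded. It therefore suffices to treat $Y^\circ$, conditionally on the earlier blocks.

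The variable $g'x_t^\circ$ is a weighted sum of independent sub-Gaussian variables, so it has variance proxy $O(g'\Sigma g)$. Products of such variables are sub-exponential. As $n\gg\ell$, Bernstein's inequality (Vershynin, 2018, Section 2.8) gives (a).

For unit vectors $y$ and $z$, the variable $y'Y^\circ\Pi Mz$ has variance proxy $O(\|M\|^2)$. A union bound over $1/4$-nets, with at most $9^{n+p}$ pairs, gives (b). □

**Proof of Theorem 1.** For each block put $F=YU\Lambda^{-1/2}$, so that $Y=FB^{*\prime}+Y\Pi$. By Lemma 1, $F'F/n=I+O(\varepsilon)$ and $\|Y\Pi\|\le C_0\sqrt n\,\kappa$ for all blocks, for some constant $C_0$.

*Initial value.* We have

$$G=F_1\Lambda F_2'/n+Y_1\Pi Y_2'/n.$$

The second term has norm $O(\kappa)$, by Lemma 1(b) with $M=\Pi Y_1'$. The first has rank $r$, and its $r$th singular value is at least $\lambda_r/2\gg\ell\kappa$. Hence $\hat r=r$.

Projecting the singular vector equation off the column space of $F_1$ shows that $Q$ is within $O(\kappa/\lambda_r)$ of that space. So $\tilde H=F_1'Q/\sqrt n$ has singular values $1+o(1)$. The initial value therefore has the form

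$$W=(B^*+Z)\tilde H,\qquad U'Z=0,\qquad\|Z\|\le2C_0\kappa,\qquad \tilde H\text{ invertible}. \tag{A.1}$$

*One update.* Suppose (A.1) holds, and put $A=(B^*+Z)\Lambda^{-1}$. Then $\Lambda^{-1/2}U'\Sigma A=I$, and the columns of $A$ have bounded $\|\cdot\|_\Sigma$ norm because $\kappa=o(\lambda_r)$. Lemma 1(a) gives

$$K:=\Lambda^{-1/2}U'\hat\Sigma A=I+O(\varepsilon),\qquad A'\hat\Sigma A=I+\Lambda^{-1}Z'\Sigma Z\Lambda^{-1}+O(\varepsilon).$$

Since $W$ and $A$ have the same column space, (3) equals $\hat\Sigma A(A'\hat\Sigma A)^{-1/2}O$ for an orthogonal matrix $O$. This is $(B^*+Z^+)H^+$ with

$$Z^+=\Pi\hat\Sigma AK^{-1},\qquad H^+=K(A'\hat\Sigma A)^{-1/2}O.$$

We have $\|Z^+\|\le n^{-1}\|Y\Pi\|\|YA\|\|K^{-1}\|\le2C_0\kappa$, so (A.1) persists. Moreover,

$$(H^+H^{+\prime})^{-1}=I+\Lambda^{-1}Z'\Sigma Z\Lambda^{-1}+O(\varepsilon),\qquad\|Z'\Sigma Z\|\lesssim\kappa^2, \tag{A.2}$$

which shows that $H^+$ is asymptotically orthogonal.

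*The bound (6).* Since $\Pi\Sigma A=\Pi\Sigma Z\Lambda^{-1}$ and $\|\Pi g\|_\Sigma\lesssim\|g\|$, Lemma 1(a) gives

$$\|g'Z^+\|\le2\lambda_r^{-1}\|(\Pi\Sigma g)'Z\|+C_1\varepsilon\|g\|.$$

Apply this backwards through the run to the vectors $(\Pi\Sigma)^hg$, all of which are determined before the run. With $\vartheta=2\|\Pi\Sigma\|/\lambda_r\lesssim N^{-c}$, we obtain

$$\|g'Z_j\|\le\big\{C_1\varepsilon/(1-\vartheta)+2C_0\kappa\vartheta^{\ell}\big\}\|g\|\lesssim\varepsilon\|g\|.\qquad\square$$

**Proof of Theorem 2.** We use the notation and event of Lemma 2, and first show that, uniformly in $v$ and $q$,

$$\underline M_q(v)\lesssim\|b\|_q^q\lesssim\overline M_q(v). \tag{A.3}$$

Outside $\mathcal I$ we have $|\beta_i|\asymp|\hat\beta_i|$. Since $b=\beta-\delta$, Hölder's inequality gives

$$\|b\|_q^q\lesssim\sum_{i\notin\mathcal I}|\hat\beta_i|^q+N^{1-q/2}\big(S_2^{q/2}+\|\delta\|^q\big)\lesssim\overline M_q(v).$$

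Now let $t>t_0$ satisfy $t^2\hat n(t)\ge\hat\omega$. The indices counted by $\hat n(t)$ have $|\beta_i|\ge t/2$. At most $16\|\delta\|^2/t^2=o(\hat n(t))$ of them have $|\delta_i|>t/4$, and the others have $|b_i|\ge t/4$. Hence $\|b\|_q^q\gtrsim t^q\hat n(t)$.

Next suppose $\hat S_2\ge\hat\varphi$. Then $S_2\asymp\hat R_2$ and $\|\delta\|^2=o(S_2)$. Let $\mathcal I'$ consist of the $i\in\mathcal I$ with $|\delta_i|\le|\beta_i|/2$. The other indices contribute at most $4\|\delta\|^2$ to $S_2$. By Hölder's inequality,

$$S_2/2\le\sum_{i\in\mathcal I'}\beta_i^2\le\Big(\sum_{i\in\mathcal I'}|\beta_i|^q\Big)^{2/(4-q)}S_4^{(2-q)/(4-q)}.$$

On $\mathcal I'$ we have $|b_i|\ge|\beta_i|/2$, and also $S_4\lesssim\hat R_4$. This bounds the second term of (4) and proves (A.3).

The quantities (2) for $B$ and $BH$ agree up to constants, so (A.3) gives the lower bound in the theorem. Any unit vector in the span of an admissible $(v_k,\dots,v_r)$ has coefficients bounded by $2$. Thus $M_k(q)\lesssim\max_l\|BHv_l\|_q^q$, which gives the upper bound. The factors $\ell^{\pm1}$ in (5) absorb the constants. □

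**Proof of Theorem 3.** (a) Take $v=1$. By (B.2), $\log_N\hat\Lambda\to\alpha$. By Lemmas 2(b) and 3(a), $\log_N\hat\varphi\to\varphi$ and $\log_N\hat R_p\to s_p$ whenever $J>p$. These statistics separate profiles that differ in $\alpha$ or in some $s_p$.

Otherwise, one profile has a visible, non-negligible layer $(a,\gamma)$, and the other has either no layer at $\gamma$ or one with a smaller count exponent. Count the indices with $N^{-\gamma-\eta}\le|\hat\beta_i|\le N^{-\gamma+\eta}$, for a small $\eta>0$.

By (B.3), $\|\delta\|^2\le N^{-\alpha+o(1)}$. So all but $N^{2\gamma+2\eta-\alpha+o(1)}$ indices satisfy $|\delta_i|\le N^{-\gamma-\eta}/4$. Such an index is counted if and only if it belongs to a layer at $\gamma$. For small $\eta$ we have $2\gamma+2\eta-\alpha<a$. The count is therefore $N^{a+o(1)}$ under the first profile and polynomially smaller under the second.

(b) Fix a small $\eta>0$ and let $D=\lceil1/\eta\rceil$. We carry out the following construction for each profile.

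*Step 1: matching moments.* Suppose first that $\varphi+\tau<1$. Let $\mathcal A$ consist of the pairs $(a_m,2\gamma_m-\tau)$ for the hidden, non-negligible layers, together with the *auxiliary pair* $(\varphi+\tau,0)$. Then

$$\max_{(a,x)\in\mathcal A}(a-jx)=s_{2j}+j\tau,$$

which depends only on the signature. Lemma 5 gives measures $\mu$, one for each profile, with the same moments of orders $1,\dots,D$.

If $\varphi=1/2-\tau$, delete the atoms attached to the auxiliary pair. Their total mass is $O(N^{1/2-\eta})$, so each moment changes by $o(N^{1/2})$.

If instead $\varphi+\tau\ge1$, then $-\alpha\ge1-\tau$. All hidden layers are then negligible, and we take $\mu=0$.

*Step 2: the law of the data.* Build a vector $b^\circ$ as follows. In its first half, give each visible, non-negligible layer $\lfloor N^{a_m}/\ell\rfloor$ entries equal to $N^{-\gamma_m}$, in positions common to all the profiles, and set the other entries to zero. Draw its second half from $\mu$ as in Lemma 4. Let the $x_t$ be independent $N(0,b^\circ b^{\circ\prime}+I)$. By Lemma 4, the total variation distances between the resulting laws tend to zero.

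*Step 3: the model.* Form $b$ from $b^\circ$ by making two changes. Set to zero any entries generated by the auxiliary pair; these occur only when $\varphi=-\alpha$. Then insert each negligible layer, with $\lfloor N^{a_m}/\ell\rfloor$ entries equal to $N^{-\gamma_m}$, in unused positions of the first half.

With probability tending to one, the number of entries generated by each atom is within a factor two of its mass. On this event,

$$\|b^\circ\|^2\lesssim N^\alpha,\qquad\|b-b^\circ\|^2\lesssim N^{-\alpha}/\ell.$$

Hence $\Sigma_e:=I+b^\circ b^{\circ\prime}-bb'$ satisfies $\|\Sigma_e-I\|\to0$. The Gaussian model with parameters $(b,\Sigma_e)$ generates exactly the law in Step 2, and its layer exponents are within $2\eta+o(1)$ of those of the profile.

Condition the priors on this event. All the convergences hold for each fixed $\eta$, so they also hold when $\eta\to0$ slowly enough. The models then have exactly the required profiles and satisfy Assumptions 1–3. □

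**Proof of Corollary 1.** *Property (i).* Lemma 3(b) and $\log_N\hat R_2\to s_2$ give the upper endpoint.

For a visible, non-negligible layer, let $t$ be a quarter of its smallest absolute loading. Since $\|\delta\|^2\le N^{-\alpha+o(1)}$, all but a vanishing fraction of its indices have $|\hat\beta_i|\ge t$. Also $a_m-2\gamma_m>\max\{-\alpha,-\tau\}$, so $t^2\hat n(t)\ge\hat\omega$. The first term of (4) is thus at least $N^{a_m-q\gamma_m-o(1)}$.

If $s_2>\varphi$, then $\hat R_2\gg\hat\varphi$, and Lemma 2(c) gives $\hat S_2\ge\hat\varphi$. The second term of (4) then has exponent $s_2+(1-q/2)(s_2-s_4)$.

*Property (ii).* We construct two further profiles with the signature of $\mathcal P$.

For $\mathcal P^+$, add a layer $(1,\gamma)$ with $2\gamma=1-s_2+\eta$, choosing a small $\eta>0$ for which $\gamma$ differs from $\tau/2$ and from the $\gamma_m$. If the new layer is visible, then $s_2=-\alpha$ and it is negligible. If it is hidden, then $1-p\gamma\le s_2-(p-2)\gamma\le s_p$. The last inequality holds because either $s_2=\varphi$, or $s_2$ is attained by a hidden layer with $\gamma_m<\gamma$. So the signature is unchanged, and the limiting strength is at least $A^+-\eta$.

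For $\mathcal P^-$, delete the negligible visible layers. If $s_2=\varphi$, also delete all the hidden layers, which changes no $s_p$. If $s_2>\varphi$, put

$$2\gamma^\circ=s_2-s_4>\tau,\qquad a^\circ=2s_2-s_4,$$

and replace the hidden layers having $\gamma_m\ge\gamma^\circ$ by $(a^\circ,\gamma^\circ)$. Here $0<a^\circ\le1$, since $a^\circ>\varphi+\tau$ and a layer attaining $s_2$ has $a_m\ge a^\circ$.

The line $p\mapsto a^\circ-p\gamma^\circ$ equals $s_p$ at $p=2,4$. It lies below $s_p$ for larger $p$ by convexity, and above the lines of the replaced layers for $p\ge2$. So the signature is unchanged. Each remaining hidden layer has $a_m-q\gamma_m\le s_2+(2-q)\gamma^\circ$. In both cases the limiting strength of $\mathcal P^-$ is $A^-$.

Apply Theorem 3(b) to $\mathcal P$, $\mathcal P^+$ and $\mathcal P^-$. Honesty along every sequence implies coverage uniformly over the supports of the priors. So, with probability tending to one, an honest interval reaches above $A^+-2\eta$ under the prior for $\mathcal P^+$, and below $A^-+\eta$ under the prior for $\mathcal P^-$. Both events then have probability tending to one under the prior for $\mathcal P$, and hence along some sequence in its support. □

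**Proof of Theorem 4.** Let $a$ be the $k$th largest support exponent. Taking $V$ to be spanned by the $r-k+1$ factors with the smallest supports gives $M_k(0)\le N^{a+o(1)}$.

Every subspace of dimension $r-k+1$ contains a unit $v$ for which $w=Hv$ is supported on the $k$ factors with the largest supports. For $b=Bw$, flatness and orthogonality give

$$\|b\|_\infty^2\le r\sum_lw_l^2\|b_l\|_\infty^2\le N^{-a+o(1)}\|b\|^2.$$

Also $\|b\|^2\gtrsim\|b_l\|^2$ for one of these $k$ factors, so (7) gives $\|b\|^4T^2/N^{1/2}\ge N^{a-o(1)}$. Lemma 3(c) now yields $\hat\alpha_k^-(0)\ge a-o(1)$. Together with Theorem 2, this proves both limits.

For the converse, consider one-layer profiles $(a,\gamma)$ with $a-2\gamma=\alpha$ and $2\alpha+2\tau-1/2\le a\le1$. Since $2\alpha+\tau>1$, such values exist only if $\tau<1/2$, and then $\varphi=1/2-\tau$. The layer is hidden, because $2\gamma\ge\alpha+2\tau-1/2>\tau$.

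We have $s_2=\alpha$ and $a-4\gamma=2\alpha-a\le\varphi-\tau$. Hence $s_p=\varphi-(p-2)\tau/2$ for all $p\ge4$, and the signature does not depend on $a$. Theorem 3(b) applies. Step 3 of its proof changes nothing in this case, so by Lemma 4 the conclusion holds with an observed factor. □

**Proof of Theorem 5.** Bounded loadings give $\|Bw\|_q^q\gtrsim\|Bw\|^2$ for unit $w$. Hence $\lambda_k\lesssim M_k(q)\lesssim\sum_{l\ge k}\|b_l\|_0$, and $\alpha_k(q)\to\alpha_k$.

*Property (i).* Every subspace in (5) contains a unit $v$ with $\|BHv\|^2\gtrsim\lambda_k$. Since $\lambda_kT^2\ge N^{1/2}$, Lemma 3(c) gives $\lambda_k\preceq\underline M_q(v)$.

For the upper endpoint, choose unit vectors $v_l$ such that $Hv_l$ is proportional to the $l$th coordinate vector. Any $r-k+1$ of them are admissible in (5), because $H'H\to I$. The vector $BHv_l=(1+o(1))b_l$ has no nonzero entry of size at most $3t_0$. Lemmas 2(b) and 3(a) give $\hat R_2\preceq\|b_l\|^{-2}+N^{1/2}/T$. By Lemma 3(b), $\overline M_q(v_l)\le N^{\bar\alpha_l+o(1)}$. Now use the $r-k+1$ indices with the smallest $\bar\alpha_l$.

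*Property (ii).* Let the baseline model have loadings $B$ and independent standard normal factors and errors. By honesty, the lower endpoint is at most $\alpha_k+\eta$ with probability tending to one.

Let $\Delta_1$ and $\Delta_2$ be independent $N\times r$ matrices with independent centered normal entries. The variances are $d_0^2=(\ell N^{1/2}T)^{-1}$ throughout $\Delta_1$, and $d_l^2=(\ell N\|b_l\|^2)^{-1}$ in column $l$ of $\Delta_2$.

Given the $T\times r$ factor matrix $F$, adding $\Delta_1$ to $B$ changes the covariance of each of the $N$ independent series from $I_T$ to $I_T+d_0^2FF'$. The expected Kullback–Leibler divergence is $O(Nd_0^4T^2)=o(1)$. Put

$$\tilde B=B+\Delta_1+\Delta_2,\qquad\tilde\Sigma_e=I+(B+\Delta_1)(B+\Delta_1)'-\tilde B\tilde B'.$$

With probability tending to one, the entries of $\tilde B-B$ are $o(1)$ and $\|\tilde B-B\|^2=o(\lambda_r)$. Comparing the two products column by column gives $\|\tilde\Sigma_e-I\|=O(\ell^{-1/2})$. So the Gaussian model $(\tilde B,\tilde\Sigma_e)$ satisfies the assumptions, and its mixture law approaches the baseline law in total variation.

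It remains to bound the strengths of $\tilde B$ from below. For a unit $w$, the entries of $\tilde Bw$ are independent normal variables with a common standard deviation $\sigma(w)\ge\max_l\{d_0,|w_l|d_l\}$. Each lies in $[-\sigma(w)/4,\sigma(w)/4]$ with probability at most $1/5$. Slabs in $\mathbb R^r$ form a Vapnik–Chervonenkis class. By the uniform law of large numbers for independent observations, with probability tending to one at least half the entries lie outside this interval, for all $w$ simultaneously. Hence

$$\|\tilde Bw\|_q^q\gtrsim N\sigma(w)^q+\|\tilde Bw\|^2\ge N^{\bar\alpha_l-o(1)}\qquad\text{whenever }|w_l|\ge r^{-1/2}.$$

Every subspace of dimension $r-k+1$ contains a unit vector supported on the $k$ indices with the largest $\bar\alpha_l$. So the $k$th strength of $\tilde B$ is at least $\bar\alpha_{(k)}-o(1)$, and (ii) follows as in Corollary 1.

Finally, $\bar\alpha_l\ge\alpha_l$ for every $l$. All the intervals are therefore points if and only if $\bar\alpha_l=\alpha_l$ for every $l$, which is (8). □

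## B Related Lemmas and their Proofs

**Lemma 2.** *Put $H=B'U\Lambda^{-1/2}H_1$. For a unit vector $v$, let*

$$w=Hv,\qquad b=Bw,\qquad\beta=B^*H_1v,\qquad\delta=\beta-b,\qquad S_p=\sum_{i\in\mathcal I}\beta_i^p.$$

*With high probability, $H'H=I+o(1)$ and the following hold uniformly in $v$.*

*(a) $\|\hat\beta-\beta\|_\infty=o(t_0)$.*

*(b) $\|\delta\|^2=o(\hat\omega)$, and $\hat\omega$ is within a power of $\ell$ of $w'(B'B)^{-1}w+1/T$.*

*(c) $|\hat S_p-S_p|\le S_p/2+o(N^{1/2}t_0^p)$ for even $p<J$. Consequently $\hat R_p\asymp S_p+t_0^{p-2}\hat\varphi$.*

*Proof.* We have $\Lambda^{-1/2}U'BB'U\Lambda^{-1/2}=I-\Lambda^{-1/2}U'\Sigma_eU\Lambda^{-1/2}\to I$, which gives the claim about $H$. Applying (6) to the coordinate vectors shows that all rows of all the $Z_j$ are $O(\varepsilon)$. This proves (a).

Applying (6) to the columns of $Z_i$ gives $\|Z_i'Z_j\|\lesssim\kappa\varepsilon$ for $i<j$. Since $W_0'W_j=H_0'(\Lambda+Z_0'Z_j)H_j$, it follows that

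$$\hat B_j=(B^*+Z_j)(I+\Lambda^{-1}\Gamma_j)H_1,\qquad\|\Gamma_j\|\lesssim\kappa\varepsilon, \tag{B.1}$$

where $\Gamma_j=(I+Z_0'Z_j\Lambda^{-1})^{-1}Z_0'(Z_1-Z_j)$. Therefore

$$\hat\Lambda=H_1'\{\Lambda+O(\kappa\varepsilon)\}H_1. \tag{B.2}$$

(b) Put $u=H_1v$. From $B^*=\Sigma U\Lambda^{-1/2}$ we get the identity

$$\delta=\Sigma_eU\Lambda^{-1/2}u. \tag{B.3}$$

By (B.2) and then (A.2),

$$(v'\hat\Lambda^{-1}v)^{1/2}=(1+o(1))\|\Lambda^{-1/2}(H_1H_1')^{-1}u\|=(1+o(1))\|\Lambda^{-1/2}u\|+O(\varepsilon).$$

Hence $\|\delta\|^2\lesssim v'\hat\Lambda^{-1}v+\varepsilon^2=o(\hat\omega)$. Also $\|\Lambda^{-1/2}u\|^2=w'(B'B-B'\Pi B)^{-1}w$, and $\|B'\Pi B\|\le\|\Pi\Sigma\Pi\|\lesssim1$. This gives the second assertion.

(c) By (B.1), $\hat B_jv=\beta^{(j)}+Z_ju_j$, where $u_j=(I+\Lambda^{-1}\Gamma_j)u$ and $\beta^{(j)}=B^*u_j$. Row $i$ of $B^*$ has squared norm at most $\Sigma_{ii}\lesssim1$. Using $\kappa\le\lambda_r$ and $\kappa\lesssim N^{1/2}$, we get

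$$\|\beta^{(j)}-\beta\|_\infty\lesssim\varepsilon,\qquad\|\beta^{(j)}-\beta\|^2\lesssim\kappa^2\varepsilon^2/\lambda_r\lesssim N^{1/2}\varepsilon^2. \tag{B.4}$$

On $\mathcal I$, all entries of $\beta^{(j)}$ and $\hat B_jv$ are thus $O(t_0)$.

In $\hat S_p$, replace $\hat B_jv$ by $\beta^{(j)}$ successively for $j=p+1,\dots,2$. The change at step $j$ is $g'Z_ju_j$, where

$$g_i=1\{i\in\mathcal I\}\prod_{2\le l<j}(\hat B_lv)_i\prod_{j<l\le p+1}\beta_i^{(l)},\qquad\|g\|\lesssim N^{1/2}t_0^{p-1}.$$

As $v$ varies, $\mathcal I$ takes $O(N^r)$ values, because it is determined by the position of $v$ relative to $2N$ hyperplanes. For a given $\mathcal I$, the vector $g$ lies in the span of at most $r^{p-1}$ vectors. These are the restrictions to $\mathcal I$ of entrywise products of columns of $B^*$ and of the $\hat B_l$ with $l<j$.

All these subspaces are determined before run $j$. Apply (6) to an orthonormal basis of each and take a union bound. Uniformly in $v$, this gives

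$$|g'Z_ju_j|\lesssim N^{1/2}t_0^{p-1}\varepsilon=o(N^{1/2}t_0^p).$$

Finally, let $d=\max_j\|\beta^{(j)}-\beta\|_p$. By Hölder's inequality,

$$\Big|\sum_{i\in\mathcal I}\prod_j\beta_i^{(j)}-S_p\Big|\le(S_p^{1/p}+d)^p-S_p\le S_p/2+O(d^p),$$

and $d^p\lesssim N^{1/2}\varepsilon^p$ by (B.4). □

**Lemma 3.** *On the event of Lemma 2, uniformly in $v$ and $q$,*

*(a)* $\displaystyle\sum_{|b_i|\le t_0/4}b_i^p+t_0^{p-2}\hat\varphi\ \lesssim\ \hat R_p\ \lesssim\ \sum_{|b_i|\le3t_0}b_i^p+t_0^{p-2}\hat\varphi$;

*(b)* $\overline M_q(v)\lesssim\|b\|_q^q+N^{1-q/2}\hat R_2^{q/2}$;

*(c)* $\|b\|^q\min\big\{\|b\|^2/\|b\|_\infty^2,\ \|b\|^4T^2/N^{1/2}\big\}^{1-q/2}\preceq\underline M_q(v)$.

*Proof.* (a) Let $i\in\mathcal I$, so that $|\beta_i|\le2t_0$. If $|\delta_i|\ge|\beta_i|/2$, then $\beta_i^p\lesssim t_0^{p-2}\delta_i^2$. Otherwise $|b_i|\le3t_0$ and $|\beta_i|\le2|b_i|$. Summing over $i$ and using Lemma 2 gives the upper bound.

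Now let $|b_i|\le t_0/4$. If $|\delta_i|\ge|b_i|/2$, then $b_i^p\lesssim t_0^{p-2}\delta_i^2$. Otherwise $i\in\mathcal I$ and $|b_i|\le2|\beta_i|$. This gives the lower bound.

(b) We have $\sum_{i\notin\mathcal I}|\hat\beta_i|^q\lesssim\|\beta\|_q^q\lesssim\|b\|_q^q+N^{1-q/2}\|\delta\|^q$, and $\|\delta\|^2\le\hat R_2$.

(c) By Assumption 2 and Lemma 2(b), $\hat\omega=o(1)$ and $\hat\varphi=o(\|b\|^2)$. In particular $\|\beta\|/\|b\|\to1$.

Suppose $S_2\ge\|b\|^2/4$. Then $\hat S_2\ge\hat\varphi$ and $\hat R_2\gtrsim\|b\|^2$. By (a),

$$\hat R_4\preceq\|b\|_\infty^2\|b\|^2+N^{1/2}/T^2+1/T.$$

The last term can be dropped, since $1/T\lesssim\|b\|^4/N\le\|b\|_\infty^2\|b\|^2$. The second term of (4) now gives the claim.

Suppose instead that $S_2<\|b\|^2/4$. The indices outside $\mathcal I$ with $|\delta_i|\le|\beta_i|/2$ then contribute at least $\|b\|^2/2$ to $\|\beta\|^2$. They satisfy $t_0<|\hat\beta_i|\lesssim\|b\|_\infty\lesssim1$, so they fall into $O(\ell)$ dyadic size classes. Hence some $t>t_0$ with $t\lesssim\|b\|_\infty$ has $t^2\hat n(t)\gtrsim\|b\|^2/\ell\gg\hat\omega$. For this $t$,

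$$t^q\hat n(t)\gtrsim\|b\|^2\|b\|_\infty^{q-2}/\ell,$$

which gives the claim. □

**Lemma 4.** *Let $x_t=b^\circ f_t+e_t$, with independent standard normal factor and errors, and let $N_0=\lfloor N/2\rfloor$. Fix the first $N-N_0$ loadings. Given a finitely supported measure $\mu$ on $(0,N^{-\eta}]$ with mass at most $N_0$, draw the other loadings independently: each equals $(z/T)^{1/2}$ times a fair random sign with probability $\mu(\{z\})/N_0$, and is zero otherwise.*

*Suppose that $D\eta\ge1$ and $\int z^j\,d(\mu-\tilde\mu)=o(N^{1/2})$ for $j=1,\dots,D$. Then the total variation distance between the joint laws of the data and the factor under $\mu$ and $\tilde\mu$ tends to zero.*

*Proof.* Condition on the factor path $f$. It satisfies $\|f\|^2\le2T$ with probability tending to one. For each random loading, the projection of its series on $f/\|f\|$ is sufficient. This projection equals $\theta$ plus a standard normal variable, where $\theta=\|f\|b_i^\circ$. Its density relative to the standard normal law is

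$$L(y)=\mathbb E\big[\cosh(\theta y)e^{-\theta^2/2}\big]=\sum_{j\ge0}\mathbb E\theta^{2j}\,\frac{\mathrm{He}_{2j}(y)}{(2j)!},$$

where $\mathrm{He}_{2j}$ are the Hermite polynomials. Since $|\theta|\le1$, we have $L\ge e^{-1/2}$. By orthogonality, the chi-square divergence between the two laws of the projection is at most

$$e^{1/2}\sum_{j\ge1}\frac{4^j}{(2j)!}\Big(N_0^{-1}\int z^j\,d(\mu-\tilde\mu)\Big)^2.$$

The bracket is $o(N^{-1/2})$ for $j\le D$, and at most $N^{-1}$ in absolute value for $j>D$. The sum is therefore $o(1/N)$. Taking the product over the $N_0$ independent series proves the lemma. □

**Lemma 5.** *Let $\mathcal A$ be a finite set of pairs $(a,x)$ with $0<a\le1$ and $x\ge0$, and put $\theta_j=\max_{\mathcal A}(a-jx)$. Fix $\eta>0$ and an integer $D\ge1$. For large $N$ there is a finitely supported positive measure $\mu$ with*

$$\int z^j\,d\mu=N^{\theta_j-\eta\{1+2j-j^2/(2D^2)\}},\qquad j=1,\dots,D. \tag{B.5}$$

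*It has at most $|\mathcal A|+D$ atoms. Each atom is attached to a pair, and each pair has at least one atom. An atom attached to $(a,x)$ lies in $[N^{-x-2\eta},N^{-x-\eta}]$ and has mass between $N^{a-2\eta}$ and $2N^{a-\eta}$.*

*Proof.* For each pair, place mass $N^{a-2\eta}$ at $N^{-x-2\eta}$. These atoms contribute a fraction $O(N^{-\eta})$ of each target in (B.5).

Next, for $i=1,\dots,D$, choose a pair $(a,x)$ attaining $\theta_i$. Place mass

$$y_iN^{a-\eta\{1+i^2/(2D^2)\}}\qquad\text{at}\qquad N^{-x-\eta(2-i/D^2)},$$

where $y_i$ is to be determined. The contribution of this atom to the $j$th moment, divided by the target, is

$$y_i\,N^{a-jx-\theta_j-\eta(i-j)^2/(2D^2)}.$$

The coefficient of $y_i$ equals one when $j=i$, and it is at most $N^{-\eta/(2D^2)}$ otherwise. So (B.5) is a linear system whose matrix tends to $I_D$ and whose right-hand side tends to $(1,\dots,1)'$. For large $N$ it has a solution with every $y_i\to1$. □
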